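\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rt}{\tilde{R}}

\begin{document}

\title{Global Near-Optimality of Atomic Policy Optimization\\ in Stochastic Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic action decomposition schedules the $K$ servers of a stochastic processing network one at a time. Dai, Wu and Zhang showed that an optimal policy of this form exists. We ask whether policy optimization can find a good one. General guarantees require the training data to cover the states of an optimal policy, which can cost a factor exponential in $K$. We show that this cost is real when infeasible actions are masked, and that it disappears when training uses a smooth shortage penalty instead. Our results hold over a finite horizon, for every network topology and all service time distributions. First, the optimality gap per server of every smooth randomized atomic policy is at most a constant times its on-policy natural gradient norm, plus $O(K^{-1/2})$. The constant depends on neither $K$ nor the size of the network. Second, every atomic policy that is greedy within one reassignment of its own trajectories is within $O(\sqrt K)$ of the exact optimum, and within $O(K^{1/4})$ in the many-server regime with a unique fluid solution. Third, near-optimal control reduces to least-squares regression with no coverage assumption. The number of regressions needed for a given accuracy per server is independent of $K$. With deterministic service times, a number polynomial in $K$ gives a total loss that is bounded in $K$.
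\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic processing network (SPN) describes a system in which servers, such as vehicles or hospital beds, are repeatedly assigned to waiting items. When $K$ servers are scheduled in a batch, there are too many schedules for a policy to score them all. Atomic action decomposition builds the schedule from $K$ single-server decisions. Its combination with proximal policy optimization, known as Atomic-PPO, has performed well on systems with hundreds or thousands of servers \cite{feng,sun,robotaxi}. To account for this, Dai, Wu and Zhang \cite{dwz} proved that atomic policies attain the optimal reward.

That theorem concerns existence, whereas the experiments concern training. Training sees only the states that the current policy visits, and it stalls when no single-server change looks useful there. Such a policy could be far from optimal. The standard theory excludes this possibility through a \emph{distribution mismatch coefficient}, which compares the states of an optimal policy with the training states \cite{kl,akl}. With many servers, two policies whose action frequencies differ by a constant visit almost disjoint sets of states, and the coefficient is typically exponential in $K$. Sampling all states uniformly replaces it by $K$ raised to the dimension of the state. Neither bound supports the claim that atomic training scales.

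We first show that the difficulty is real. Atomic policies mask the actions for which no server or item is available. In a network with one pool and one buffer, the uniform masked policy loses a constant reward per server, yet its on-policy advantages are exponentially small in $K$ (Proposition~\ref{prop:mask}).

Our main finding is that removing the mask removes the difficulty. We train in a \emph{relaxed network}, where counts of idle servers and waiting items may become negative at a smooth convex cost. The trained policy is then run in the original network by keeping a ledger of the relaxed counts and skipping infeasible assignments. We prove three results about the reward of this executed policy. In each, the benchmark is the exact optimum of the original network.

\begin{enumerate}
\item \emph{Smooth policies have no suboptimal plateaus} (Theorem~\ref{thm:onpolicy}). The optimality gap per server is at most a constant times the root mean square of the on-policy atomic advantages, plus $O(K^{-1/2})$. The constant depends only on the horizon, the smoothness of the policy and its smallest action probability.
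\item \emph{Local optimality implies global near-optimality for every policy} (Theorem~\ref{thm:local}). It suffices that the policy be greedy at states that differ from its own by the assignment of one server. The total loss is then $O(\sqrt K)$. In the many-server regime with a unique fluid solution it is $O(K^{1/4})$, which is below the scale of the random fluctuations.
\item \emph{Control reduces to regression} (Theorem~\ref{thm:alg}). A conservative policy iteration reaches these guarantees whenever it can fit its own action values on its own data. For a fixed loss per server, the number of iterations and the required regression accuracy do not depend on $K$. With deterministic service times, the total loss can be made $O(1)$.
\end{enumerate}

The proofs compare a policy with the optimum through \emph{concealed swaps}. We give one server the assignment that the optimal policy would have made, and let all later decisions proceed as if nothing had changed. By convexity, the gains of these swaps add up to at least the optimality gap, up to a curvature error. Each swapped trajectory stays next to the original one, so its gain can be bounded by advantages at nearby states. For a smooth policy, a swap at a random position is also hard to detect statistically, so on-policy data suffice.

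We work with a finite horizon, as in the first use of Atomic-PPO \cite{feng}, and with linear holding costs. We do not treat the average-reward criterion of \cite{dwz}. Theorems~\ref{thm:onpolicy} and \ref{thm:local} make no assumption on value functions or on function approximation. Theorem~\ref{thm:alg} assumes that its regressions are accurate.

\subsection{Literature review}

Splitting a joint action into a sequence of individual actions is a classical device \cite{bertsekas}. Zhao et al.\ \cite{zhao} prove global convergence of a sequential multi-agent PPO, with statistical errors weighted by concentrability coefficients. Yang and Liu \cite{yang} obtain iteration bounds independent of the number of agents by assuming gradient domination with a constant independent of that number. Theorem~\ref{thm:onpolicy} proves an inequality of this kind for SPNs. For queueing networks, the known results include policy improvement bounds \cite{gluzman}, convergence of tabular natural policy gradient \cite{murthy}, and convergence to stationary points \cite{wang}. We know of no earlier global guarantee for atomic policies that uses only states on or next to the current trajectories.

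Gradient domination is known for structured policy classes, such as linear controllers \cite{fazel} and base-stock rules \cite{br,chen}. Reisinger et al.\ \cite{rsz} treat nonlinear feedback for certain controlled diffusions and prove convergence to stationary points. Our results require no structural form for the policy or for the optimum. A separate literature constructs policies for weakly coupled systems from fluid or Gaussian models, and obtains bounded or polylogarithmic total gaps under suitable conditions \cite{yan,hong26}. Those results concern particular policies, while ours concern every policy at which local improvement stops. Apart from the $K^{1/4}$ bound, our results also allow demand fluctuations of order $K$, where the fluid program can be wrong by order $K$.

Several of our tools are borrowed. The performance difference identity and conservative policy iteration are due to Kakade and Langford \cite{kl}. A concealed swap is a discrete needle variation, and its combination with convexity follows the sufficiency theory of the maximum principle \cite{mangasarian}. The observation that one participant's deviation is hard to detect in a large noisy population comes from repeated games \cite{green}. Scheduling from virtual counts appears in \cite{jw,hong23}.

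Section~\ref{sec:model} sets up the model and shows the failure of masking. Section~\ref{sec:main} introduces the relaxed network and proves Theorems~\ref{thm:onpolicy} and \ref{thm:local}. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:app} specializes the results, and Section~\ref{sec:end} lists open questions. Supporting proofs are in the appendices.

\section{Scheduling a stochastic processing network}\label{sec:model}

The network has $K$ servers and $d$ \emph{stocks}. A stock is either a buffer, which holds the waiting items of one class, or a pool, which holds idle servers that are eligible for the same services. In \cite{dwz} a server's pool is the type of its last service, and pools with the same compatibilities can be merged.

The finite set $\Ah$ of atomic actions contains a passing action, which does nothing and earns nothing. Every other action $a$ takes one server from a specified pool and at most one item from a specified buffer. We record this by a vector $u_a\in\{0,1\}^d$. The action opens a service of type $j(a)$.

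A service of type $j$ has a random duration $D\ge1$ whose law depends on $j$. If it opens in period $t$, it completes at the start of period $t+D$. It then releases its server to a pool and at most one item to a buffer, as recorded by $w_j\in\{0,1\}^d$. Durations are independent and are observed only through completions. Arrival vectors are independent across periods and independent of the durations. At most $\lambda K$ items are present initially, and at most $\lambda K$ arrive in each period. The arrival laws are otherwise arbitrary, and no item is rejected.

There are $T$ periods. In period $t$, action $a$ earns $r^t_a\in[-1,1]$. After the assignments, the stock vector $x^t$ incurs the cost $c^t\cdot x^t$, where $c^t\in[0,1]^d$. The \emph{payoff} is the total reward minus the total cost. Stocks must remain nonnegative. We write $R^*$ for the largest expected payoff of a non-anticipating policy from the given initial state, and $\pi^*$ for a policy that attains it.

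\subsection{The atomic Markov decision process}

A state $s=(x,n)$ lists the stocks and the numbers $n_{j,\ell}$ of open services of each type $j$ and age $\ell$. Each period consists of $K$ atomic steps, and we number all steps $m=1,\dots,N$, where $N=KT$. A non-passing action $a$ adds $(-u_a,e_{j(a),0})$ to the state. Arrivals, completions and aging occur between periods. The \emph{mask} forbids $a$ unless $x\ge u_a$. Every feasible schedule can be listed as $K$ atomic actions, in any order.

An atomic policy is a family $\pi=(\pi_m(\cdot\mid s))_{m\le N}$. This includes the step-dependent and step-independent policies of \cite{dwz}. Let $V_m(s)$ and $Q_m(s,a)$ be its value and action-value functions, and put
\[
A_m(s,a)=Q_m(s,a)-V_m(s),\qquad g_m(s)=\max_a A_m(s,a)\ge0 .
\]
The policy is \emph{greedy} at $(m,s)$ if $g_m(s)=0$. Its on-policy learning signal is
\begin{equation}\label{eq:eps}
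\varepsilon(\pi)=\Big(\frac1N\sum_{m=1}^N\E_\pi\big[A_m(s_m,a_m)^2\big]\Big)^{1/2}.
\end{equation}
This is the normalized length of the natural policy gradient: along the update proportional to $\pi_m(a\mid s)e^{\theta A_m(s,a)}$, the expected payoff has derivative $N\varepsilon(\pi)^2$ at $\theta=0$.

With masks, neither a small signal nor local greediness implies good performance.

\begin{proposition}\label{prop:mask}
Let $T=1$ and let infeasible actions be masked.
\begin{enumerate}
\item[(a)] If $4$ divides $K$, there is a network with one pool and one buffer in which the uniform policy loses at least $\frac K4(1-e^{-K/8})$, while $\varepsilon(\pi)\le\sqrt K e^{-K/16}$.
\item[(b)] If $p\ge3$ divides $K$, there is a network with $p$ pools and $p$ buffers, and a policy that loses $K/(2p)$ although it is greedy at every state within $\ell_1$-distance $p-2$ of its trajectory.
\end{enumerate}
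\end{proposition}

In part (a), passing has almost no effect, because a later atomic step makes the same assignment. The proof is in Appendix~\ref{app:examples}.

\section{Atomic decomposition with a shortage penalty}\label{sec:main}

Set $\kappa=T$ if no service releases an item (\emph{no rerouting}), or if every action returns its server to the pool it came from (\emph{fixed compatibility}). Set $\kappa=2^T$ otherwise. Let $B=6T\kappa$. For a width $\tau\ge1$, define
\[
\varphi(z)=\begin{cases}0,&z\ge0,\\ z^2/(2\tau),&-\tau\le z\le0,\\ -z-\tau/2,&z\le-\tau,\end{cases}
\qquad f_t(x)=c^t\cdot x+B\sum_{i=1}^d\varphi(x_i).
\]
The function $f_t$ is convex and $B$-Lipschitz in $\ell_1$, and its gradient is $(B/\tau)$-Lipschitz in $\ell_2$. Writing $x_-$ and $x_+$ for negative and positive parts, we have
\begin{equation}\label{eq:huber}
f_t(x)\ge c^t\cdot x+B\|x_-\|_1-Bd\tau/2 .
\end{equation}

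The \emph{relaxed network} has no mask, allows $x\in\mathbb Z^d$, and charges $f_t(x^t)$ in period $t$. We write $\Rt(\pi)$ for the expected payoff of $\pi$ there. Feasible policies pay no penalty, so $\Rt(\pi^*)=R^*$. \emph{From now on, $V$, $Q$, $A$, $g$ and $\varepsilon$ refer to the relaxed network.}

To \emph{execute} a policy of the relaxed network, the manager keeps a copy of that network, called the \emph{ledger}, and feeds it the real arrivals. The policy chooses each action from the ledger, and the ledger always applies it. The real network applies the action if it is feasible and skips it otherwise. An applied service has the same duration in both copies. A skipped service receives a simulated duration in the ledger. We write $R(\pi)$ for the expected real payoff.

\begin{lemma}\label{lem:exec}
For any non-anticipating policy $\pi$ of the relaxed network, let $U$ be its expected payoff without the penalty, and let $F=\sum_t\E\|x^t_-\|_1$. Then
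\[
R(\pi)\ \ge\ U-\tfrac B2F\ \ge\ \Rt(\pi)+\tfrac B2F-BdT\tau/2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:exec}. We next define nearby states. The contribution of one atomic action to a later state belongs to
\[
\mathcal Z=\{0\}\cup\{(-u_a,e_{j(a),\ell}):0\le\ell<T\}\cup\{(w_{j(a)}-u_a,0)\},
\]
where $a$ ranges over non-passing actions. Changing one assignment therefore moves the state by an element of $\Y=\mathcal Z-\mathcal Z$. This set has at most $|\Ah|^2(T+1)^2$ elements, each of $\ell_1$-norm at most $8$.

We call $\pi$ \emph{$(L,\delta)$-smooth} if $\pi_m(a\mid s)\ge\delta$ for all $m,s,a$, and
\begin{equation}\label{eq:smooth}
\sum_a\frac{(\pi_m(a\mid s')-\pi_m(a\mid s))^2}{\pi_m(a\mid s)}\le\frac{L^2}{K^2}\qquad\text{whenever }s'-s\in\Y .
\end{equation}
For example, consider a softmax network whose logits are bounded and $L_0$-Lipschitz in $s/K$ with respect to $\ell_1$. Its probability ratios at such pairs lie within $e^{\pm16L_0/K}$. For $K\ge16L_0$ it is therefore smooth with $L=32L_0$ and with $\delta$ independent of $K$.

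Both main theorems have the additive error
\[
\mathcal E_\tau=\frac{8BT^2K}{\tau}+\frac{BdT\tau}{2},
\qquad\text{so that}\qquad \mathcal E_{\sqrt K}=BT\Big(8T+\frac d2\Big)\sqrt K .
\]

\begin{theorem}\label{thm:onpolicy}
Let $\pi$ be $(L,\delta)$-smooth, with $\delta K\ge1+L^2T$. Then
\[
\frac{R^*-R(\pi)}{KT}\le\big(\delta^{-1/2}+3LT\big)\,\varepsilon(\pi)+\frac{\mathcal E_\tau}{KT}.
\]
\end{theorem}

Thus a smooth policy that loses a constant amount per server has an on-policy learning signal of constant size, however large $K$ is. The policy in Proposition~\ref{prop:mask}(a) is $(0,\frac12)$-smooth before masking, so with masks this inequality fails by an exponential factor.

The second theorem drops smoothness and randomization. It uses the local residual
\[
\Gamma(\pi)=\sum_{m=1}^N\E_\pi\Big[\max_{y\in\Y}g_m(s_m+y)\Big],
\]
where the maximum is over those $y$ that leave the service counts nonnegative. An optimal policy of the relaxed network, computed by backward induction, has $\Gamma=0$.

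To state the theorem we need the fluid program. The \emph{footprint} of an action $a$ with duration $D$, after $\ell\ge0$ periods, is
\[
Z(a,D,\ell)=-u_a+w_{j(a)}\mathbf 1\{D\le\ell\}.
\]
It is zero for passing, and always $\|Z\|_2\le2$. Let $\bar z_a(\ell)$ be its mean. Let $b^t$ be the stock in period $t$ if the manager always passes. Let $\bar b^t$ be the same vector with the releases of the initially open services replaced by their means.

In the \emph{many-server regime}, $K$ grows while the actions, duration laws, rewards, costs, $\lambda$ and $T$ stay fixed, and $\E\|\bar b^t-K\beta^t\|_1=O(\sqrt K)$ for fixed vectors $\beta^t$. The fluid program chooses probability vectors $\alpha^1,\dots,\alpha^T$ on $\Ah$ to maximize
\[
\Phi(\alpha)=\sum_t\big(r^t\cdot\alpha^t-c^t\cdot\xi^t(\alpha)\big)
\quad\text{subject to}\quad
\xi^t(\alpha):=\beta^t+\sum_{t'\le t}\sum_a\alpha^{t'}_a\bar z_a(t-t')\ge0 .
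\]

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item[(a)] Every atomic policy satisfies $R^*-R(\pi)\le KT\,\Gamma(\pi)+\mathcal E_\tau$.
\item[(b)] In the many-server regime, suppose the fluid program has a unique solution, and take $\tau=K^{1/4}$. Then, uniformly over atomic policies,
\[
R^*-R(\pi)\le2KT\,\Gamma(\pi)+O(K^{1/4}).
\]
\end{enumerate}
\end{theorem}

Both terms of $\mathcal E_\tau$ are needed in part (a), so $\sqrt K$ is the correct worst-case order for this scheme. The following is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:tight}
Suppose that $6$ divides $K$, $24$ divides $\tau$, and $\tau\le K$. There is a network with $T=1$ and $d\le6$, and a policy with $\Gamma(\pi)=0$, such that $R^*-R(\pi)\ge\max\{K/\tau,\tau/48\}\ge\sqrt{K/48}$.
\end{proposition}

\subsection{Concealed swaps}

Write $t(m)$ for the period of step $m$. A trajectory of the relaxed network with actions and durations $(a_m,D_m)$ has stocks
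\begin{equation}\label{eq:stock}
x^t=b^t+\sum_{m:\,t(m)\le t}Z(a_m,D_m,t-t(m)).
\end{equation}
Consider a second trajectory $(a_m^*,D_m^*)$ with the same arrivals and the same initially open services. The \emph{swap at $m$} replaces $(a_m,D_m)$ by $(a^*_m,D^*_m)$ in the first trajectory and keeps all other actions and durations. The result is a valid trajectory because there is no mask. Its states differ from those of the first trajectory by elements of $\Y$. Let $\gamma_m$ be the resulting change in payoff.

\begin{lemma}\label{lem:swap}
Suppose the two trajectories have the same actions and durations outside a set $\mathcal U$ of steps. Then the payoff of the second exceeds that of the first by at most $\sum_{m\in\mathcal U}(\gamma_m+8BT/\tau)$.
\end{lemma}

\begin{proof}
Let $y^t_m$ be the change in $x^t$ caused by the swap at $m$, and put
\[
\gamma_m^{\rm lin}=r^{t(m)}_{a^*_m}-r^{t(m)}_{a_m}-\sum_t\nabla f_t(x^t)\cdot y^t_m .
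\]
By \eqref{eq:stock}, the second trajectory has stocks $x^t+\sum_{m\in\mathcal U}y^t_m$. Convexity of $f_t$ bounds the payoff difference by $\sum_{m\in\mathcal U}\gamma^{\rm lin}_m$. Since $\|y^t_m\|_2\le4$,
\[
f_t(x^t+y^t_m)\le f_t(x^t)+\nabla f_t(x^t)\cdot y^t_m+8B/\tau .
\]
Summing over $t$ gives $\gamma_m^{\rm lin}\le\gamma_m+8BT/\tau$.
\end{proof}

Call a process $(s'_m,a'_m)$ from the initial state \emph{admissible} if it is adapted to a filtration under which $s'_{m+1}$, given the past, follows the transition law from $(s'_m,a'_m)$. The filtration may contain auxiliary simulations. Telescoping the values of $\pi$ along the process gives the performance difference identity \cite{kl}:
\begin{equation}\label{eq:pdl}
\E[\text{payoff of }(s',a')]-\Rt(\pi)=\sum_{m=1}^N\E\,A_m(s'_m,a'_m).
\end{equation}

We also need a bound on service noise. Let $\nu^t_a$ be the number of times that $a$ is chosen in period $t$. Every non-anticipating policy of the relaxed network satisfies
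\begin{equation}\label{eq:noise}
\E\Big\|x^t-\bar b^t-\sum_{t'\le t}\sum_a\nu^{t'}_a\bar z_a(t-t')\Big\|_1\le\vartheta\sqrt{dKT},
\end{equation}
where $\vartheta=0$ if all durations are deterministic and $\vartheta=1$ otherwise. To see this, reveal each duration just after its service opens. The vector in \eqref{eq:noise} is then a sum of at most $KT$ martingale differences, one for each service opened before period $t$. Each has expected squared $\ell_2$-norm at most $1/2$, and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$.

\subsection{Proof of Theorem~\ref{thm:onpolicy}}

We first bound the gain of a swap by advantages along the swapped trajectory. We then move this bound to the on-policy distribution by a change of measure.

Run $\pi$ and $\pi^*$ with common arrivals and common initially open services, and with all other randomness independent. In each period, list the $K$ actions of $\pi^*$ in uniformly random order. Lemma~\ref{lem:swap}, with $\mathcal U$ the set of all steps, gives
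\begin{equation}\label{eq:all}
R^*-\Rt(\pi)\le\sum_m\E\gamma_m+8BTN/\tau .
\end{equation}
Let $\sigma_m(s)^2=\sum_a\pi_m(a\mid s)A_m(s,a)^2$. Then $g_m\le\delta^{-1/2}\sigma_m$ and $\sum_m\E_\pi\sigma_m(s_m)^2=N\varepsilon(\pi)^2$.

\paragraph{Step 1: one swap.}
Let $s^{[m]}_l$ be the state at step $l$ after the swap at $m$. Use the joint filtration of the two runs that reveals the actions of $\pi$ one at a time. The swapped trajectory is admissible, because its open services have independent durations that have been observed only through survival.

Apply \eqref{eq:pdl}. The terms with $l<m$ have mean zero, and the term $l=m$ is at most $g_m(s_m)$. For $l>m$, the action is drawn from $\pi_l(\cdot\mid s_l)$. Advantages have mean zero under $\pi$, so the conditional mean of that term is
\[
\sum_a\big(\pi_l(a\mid s_l)-\pi_l(a\mid s^{[m]}_l)\big)A_l(s^{[m]}_l,a)\le\frac LK\,\sigma_l(s^{[m]}_l),
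\]
by the Cauchy--Schwarz inequality and \eqref{eq:smooth}. For a trajectory $s$, put $S_t(s)=\sum_{l:\,t(l)\ge t}\sigma_l(s_l)$. We have shown that
\begin{equation}\label{eq:one}
\E\gamma_m\le\delta^{-1/2}\E\sigma_m(s_m)+\frac LK\,\E S_{t(m)}(s^{[m]}).
\end{equation}

\paragraph{Step 2: a swap at a random position.}
Fix $t$. We claim that
\begin{equation}\label{eq:claim}
\frac1K\sum_{m:\,t(m)=t}\E S_t(s^{[m]})\le3\big(\E_\pi S_t(s)^2\big)^{1/2}.
\end{equation}
Condition on the joint history up to the start of period $t$, and on the action counts of $\pi^*$ in period $t$ but not their order. For each $m$ in this period, $a^*_m$ then has a fixed law $q$. It is independent of the continuation of the run of $\pi$.

Let $P$ be the conditional law of that continuation $(s_l,a_l)$. Enlarge it as follows. For each $m$ in period $t$, independently draw a second action from $\pi_m(\cdot\mid s_m)$, with a fresh duration. Let $\hat s^{\,m}_l$ be the states obtained by substituting this action for $a_m$. Define
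\[
X_m=\frac{q(a_m)}{\pi_m(a_m\mid s_m)},\qquad
Y_m=\prod_{l>m}\frac{\pi_l(a_l\mid\hat s^{\,m}_l)}{\pi_l(a_l\mid s_l)} .
\]
Under the measure with density $X_mY_m$ relative to $P$, the action $a_m$ has law $q$, and each later action has law $\pi_l(\cdot\mid\hat s^{\,m}_l)$. The laws of arrivals and durations are unchanged. Under this measure, $\hat s^{\,m}$ is therefore a run of $\pi$, and $s$ is its swap at $m$. The conditional version of the left side of \eqref{eq:claim} thus equals
\[
\E_P[W S_t(s)],\qquad\text{where } W=\frac1K\sum_{m:\,t(m)=t}X_mY_m .
\]

We bound $W$ in $L^2(P)$. The variables $X_m-1$ are martingale differences, and the conditional second moment of $X_m$ is $\sum_aq(a)^2/\pi_m(a\mid s_m)\le1/\delta$. Hence
\[
\E_P\Big(\frac1K\sum_mX_m\Big)^2\le1+\frac1{\delta K}\le2 .
\]
Each factor of $Y_m$ has conditional mean $1$. By \eqref{eq:smooth}, its conditional second moment is at most $1+L^2/K^2$. There are at most $KT$ factors, and $L^2T/K\le\delta\le1$. Conditioning on the history through step $m$ gives
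\[
\E_P\big[X_m^2(Y_m-1)^2\big]\le\frac{e^{L^2T/K}-1}{\delta}\le\frac{2L^2T}{\delta K}\le2 .
\]
The triangle inequality now yields $\|W\|_{L^2(P)}\le2\sqrt2<3$. We apply the Cauchy--Schwarz inequality, and then remove the conditioning by Jensen's inequality. This proves \eqref{eq:claim}.

\paragraph{Step 3: summation.}
By Cauchy--Schwarz, $\E_\pi S_t(s)^2\le N^2\varepsilon(\pi)^2$ and $\sum_m\E\sigma_m(s_m)\le N\varepsilon(\pi)$. Combining \eqref{eq:all}, \eqref{eq:one} and \eqref{eq:claim} gives
\[
R^*-\Rt(\pi)\le N\big(\delta^{-1/2}+3LT\big)\varepsilon(\pi)+8BTN/\tau .
\]
Lemma~\ref{lem:exec} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

For general policies we use a closer coupling, in which the two runs share as many services as possible. Part (a) follows at once. For part (b), we show that few services remain unshared.

\begin{lemma}\label{lem:local}
Let $\pi$ be an atomic policy and $\pi'$ a non-anticipating policy of the relaxed network. There is a coupling of their action counts $\nu,\nu'$ such that
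\[
\Rt(\pi')-\Rt(\pi)\le N\,\Gamma(\pi)+\frac{8BT}{\tau}\sum_t\E\Delta_t,
\qquad \Delta_t=\tfrac12\|\nu^t-\nu'^t\|_1\le K .
\]
\end{lemma}

\begin{proof}
Use common arrivals and common initially open services. Transitions within a period are deterministic, so both policies can draw all $K$ of their actions at the start of the period. Let $\mathcal F_t$ be the joint history including these draws. Reorder the actions of $\pi'$ to agree with those of $\pi$ in as many positions as possible. The remaining positions form an $\mathcal F_t$-measurable set $\mathcal U_t$ of size $\Delta_t$. Give the two runs a common duration at each agreeing position and independent durations on $\mathcal U_t$. Each run has the correct law.

Let $\bar\gamma_t$ be the largest of $0$ and the numbers $\E[\gamma_m\mid\mathcal F_t]$, $m\in\mathcal U_t$. Consider the trajectory that makes a maximizing swap if $\bar\gamma_t>0$, and makes no swap otherwise. Its expected payoff is $\Rt(\pi)+\E\bar\gamma_t$. The choice of swap is $\mathcal F_t$-measurable, so this trajectory is admissible. Its state at every step $l$ lies in $s_l+\Y$. Hence \eqref{eq:pdl} gives $\E\bar\gamma_t\le\Gamma(\pi)$, and
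\[
\E\sum_{m\in\mathcal U_t}\gamma_m\le K\,\E\bar\gamma_t\le K\,\Gamma(\pi).
\]
Sum over $t$ and apply Lemma~\ref{lem:swap}.
\end{proof}

Taking $\pi'=\pi^*$ and using $\Delta_t\le K$ and Lemma~\ref{lem:exec} proves part (a).

For part (b), let $\bar\alpha$ be the fluid solution, let $\Phi^*=\Phi(\bar\alpha)$, and let $v(\alpha)=\sum_t\|\xi^t(\alpha)_-\|_1$. Constants below are independent of $K$ and of the policy. Hoffman's theorem \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. We apply it to the optimal set $\{\bar\alpha\}$. For all sequences $\alpha$ of probability vectors,
\[
\|\alpha-\bar\alpha\|_1\le C_1\big[(\Phi^*-\Phi(\alpha))_++v(\alpha)\big].
\]
Linear programming duality gives $\Phi(\alpha)\le\Phi^*+C_2v(\alpha)$. Therefore
\begin{equation}\label{eq:sharp}
\|\alpha-\bar\alpha\|_1\le C_1(\Phi^*-\Phi(\alpha))+C_1(1+C_2)\,v(\alpha).
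\end{equation}

Take any policy of the relaxed network, with $U$ and $F$ as in Lemma~\ref{lem:exec}. By \eqref{eq:noise}, $\E\|x^t-K\xi^t(\nu/K)\|_1=O(\sqrt K)$. It follows that
\[
U=K\,\E\Phi(\nu/K)+O(\sqrt K),\qquad F=K\,\E v(\nu/K)+O(\sqrt K).
\]
Apply these estimates and Lemma~\ref{lem:exec} to the policy that takes each non-passing action $\lfloor K\bar\alpha^t_a\rfloor$ times. This shows that $K\Phi^*\le R^*+O(\sqrt K)$. Then \eqref{eq:sharp} gives, for every policy,
\begin{equation}\label{eq:dist}
\E\|\nu-K\bar\alpha\|_1\le C_1(R^*-U)+C_3(F+\sqrt K).
\end{equation}

For $\pi^*$ we have $U=R^*$ and $F=0$, so the right side is $C_3\sqrt K$. For $\pi$, put $G=(R^*-\Rt(\pi))_+$. The penalty is nonnegative, so $R^*-U\le G$. Lemma~\ref{lem:exec} and $R(\pi)\le R^*$ give $F\le2G/B+dT\tau$. By \eqref{eq:dist} and the triangle inequality, $\sum_t\E\Delta_t\le C_4(G+\sqrt K)$. Lemma~\ref{lem:local} now yields
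\[
G\le N\,\Gamma(\pi)+C_5K^{-1/4}(G+\sqrt K).
\]
Once $C_5K^{-1/4}\le\frac12$, we obtain $G\le2N\Gamma(\pi)+2C_5K^{1/4}$. Execution loses at most $BdT\tau/2=O(K^{1/4})$ more. \qed

\section{A training algorithm without coverage assumptions}\label{sec:alg}

Theorem~\ref{thm:local} shows that very little exploration is needed. We provide it with a \emph{perturbed simulator}. Before each atomic step, independently with probability $\rho$, the simulator draws $y$ uniformly from $\Y$. It adds $y$ to the state if the service counts remain nonnegative. Algorithm~\ref{alg} is conservative policy iteration \cite{kl} in this simulator.

\begin{algorithm}[ht]
\caption{Atomic policy iteration with a shortage penalty}\label{alg}
\KwIn{Perturbation rate $\rho$, step size $\theta$, number of iterations $I$, any atomic policy $\pi^1$.}
\For{$i=1,\dots,I$}{
Generate independent samples as follows. Run $\pi^i$ in the perturbed simulator up to a uniformly random step $m$, take a uniformly random action $a$, and continue with $\pi^i$. Record $(m,s_m,a)$ and the payoff from step $m$ onward\;
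Regress the payoffs on $(m,s_m,a)$ to obtain $\hat Q^i$\;
Let $\hat\pi^i$ choose a maximizer of $\hat Q^i_m(s,\cdot)$, and set $\pi^{i+1}=(1-\theta)\pi^i+\theta\hat\pi^i$\;
}
\Return{$\pi^i$ for a uniformly random $i\in\{1,\dots,I\}$}
\end{algorithm}

\begin{assumption}\label{ass}
In each iteration, given $\pi^i$, the expected squared difference between $\hat Q^i$ and the conditional mean payoff is at most $\eta^2$ under the distribution of that iteration's samples.
\end{assumption}

This is a guarantee for ordinary supervised learning. It asks for no accuracy on the states of $\pi^*$ or of any other policy.

\begin{lemma}\label{lem:cpi}
Let $\bar V\ge1$ bound the sum of the absolute rewards and costs on every path of the perturbed simulator. Set
\[
\rho=\frac1{4N^3\bar V},\quad \zeta=\frac1{8N^4\bar V|\Y|},\quad I=\Big\lceil\Big(\frac{12N\bar V}{\zeta}\Big)^2\Big\rceil,\quad \theta=\frac1{N\sqrt I},\quad \eta=\frac{\zeta}{4N|\Ah|^{1/2}} .
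\]
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies $\E[N\,\Gamma(\pi)]\le2$.
\end{lemma}

The proof is in Appendix~\ref{app:cpi}. Each action or perturbation changes later stocks by a bounded amount, so we may take $\bar V=O((1+\lambda)BTN)$.

The number of atomic steps used in training need not equal the number of servers. For an integer $M\ge1$, let $h=K/M$. The \emph{$M$-step network} has $M$ steps per period, each representing $h$ servers, and each service releases its expected output. With action counts $\mu^t_a$, its stocks are
\[
\hat x^t=\bar b^t/h+\sum_{t'\le t}\sum_a\mu^{t'}_a\bar z_a(t-t').
\]
Its payoff is $\sum_t(r^t\cdot\mu^t-f_t(\hat x^t))$, with $\tau=\sqrt M$. Its state lists the stocks and the numbers $n_{j,\ell}$ of type-$j$ services started $\ell$ periods earlier. The set $\mathcal Z$ now consists of $0$ and the vectors $(\bar z_a(\ell),e_{j(a),\ell})$.

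Lemmas~\ref{lem:swap}--\ref{lem:cpi} hold for this network with $M$ in place of $K$. Their proofs use only the Markov property, the properties of $f_t$, the additivity of footprints of norm at most $2$, and the definition of $\Y$. To execute a policy of the $M$-step network, we run it on the observed arrivals and propose each non-passing action $\lfloor h\mu^t_a\rfloor$ times to the ledger.

\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{ass} holds with the parameters of Lemma~\ref{lem:cpi}.
\begin{enumerate}
\item[(a)] For any $M\ge1$, run Algorithm~\ref{alg} on the $M$-step network. Then $I$ and $1/\eta$ are bounded by a fixed polynomial in $M,T,B,|\Ah|$ and $\lambda$, which does not involve $K$. The executed output satisfies
\[
R^*-\E R(\pi)\le10BT^2(|\Ah|+d)\Big(\frac K{\sqrt M}+\vartheta\sqrt K+1\Big).
\]
\item[(b)] In the setting of Theorem~\ref{thm:local}(b), run Algorithm~\ref{alg} on the relaxed network. Then $I$ and $1/\eta$ are polynomial in $K$, of a degree that does not depend on the network, and $R^*-\E R(\pi)=O(K^{1/4})$.
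\end{enumerate}
\end{theorem}

In part (a), a fixed $M$ gives any prescribed loss per server for all large $K$. The choice $M=K$ gives a total loss of $O(\sqrt K)$. With deterministic durations, the choice $M=K^2$ gives a total loss of at most $20BT^2(|\Ah|+d)$.

\begin{proof}
Part (b) follows from Theorem~\ref{thm:local}(b) and Lemma~\ref{lem:cpi}. For part (a), write $\Rt_M$ for expected payoff in the $M$-step network, and put $e=\vartheta\sqrt{dKT}$.

Define a policy $\pi'$ of that network as follows. It simulates $\pi^*$ on the observed arrivals, using private durations, and obtains counts $\nu^{*t}$ and stocks $x^{*t}$. It takes each non-passing action $\lfloor\nu^{*t}_a/h\rfloor$ times. By \eqref{eq:noise}, its stocks satisfy $\E\|h\hat x^t-x^{*t}\|_1\le4h|\Ah|T+e$. Since $x^{*t}\ge0$, we have $hf_t(x^{*t}/h)=c^t\cdot x^{*t}$. As $f_t$ is $B$-Lipschitz,
\[
h\Rt_M(\pi')\ge R^*-5h|\Ah|BT^2-BTe .
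\]
Lemmas~\ref{lem:local} and \ref{lem:cpi} give
\[
\E\Rt_M(\pi)\ge\Rt_M(\pi')-2-8BT^2\sqrt M .
\]

When $\pi$ is executed, \eqref{eq:noise} shows that the ledger satisfies $\E\|x^t-h\hat x^t\|_1\le4|\Ah|T+e$. The function $x\mapsto c^t\cdot x+\frac B2\|x_-\|_1$ is positively homogeneous and $B$-Lipschitz. By \eqref{eq:huber} it is at most $f_t+Bd\tau/2$. The first inequality of Lemma~\ref{lem:exec} therefore gives
\[
R(\pi)\ge h\big(\Rt_M(\pi)-BdT\sqrt M/2\big)-5|\Ah|BT^2-BTe .
\]
Combine the three displays and use $h\le h\sqrt M=K/\sqrt M$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Hospital overflow and multiclass networks}

Beds are servers, inpatient units are pools, and overflow costs are negative rewards. A bed stays in its unit, so compatibility is fixed and $B=6T^2$. The same holds for multiclass networks with rerouting and fixed server pools, including reentrant lines. Under square-root staffing, congestion costs are themselves of order $\sqrt K$, so an $O(\sqrt K)$ bound says little. When the fluid solution is unique, Theorem~\ref{thm:local}(b) shows that every locally greedy policy is asymptotically optimal on this finer scale. No diffusion control problem has to be formulated or solved.

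\subsection{Ride-hailing}

Vehicles are servers, regions are pools, and repositioning is a service that uses no item. There is no rerouting, so again $B=6T^2$. Requests with deterministic patience can be included by indexing buffers by arrival period and letting $\Ah$ depend on the period. The proofs are unchanged, because a swap exchanges two actions of the same period. With fixed travel times, Theorem~\ref{thm:alg}(a) gives a total loss of at most $120T^4(|\Ah|+d)$ for every fleet size. Demand may vary with the time of day, be correlated across regions, and fluctuate on the scale of the whole fleet.

\section{Concluding remarks}\label{sec:end}

Once feasibility masks are replaced by a smooth shortage penalty, the atomic advantages near a policy's own trajectories control its global optimality gap. No coverage of an optimal policy is needed.

Several questions remain open. Our constants grow with $T$, so the results do not give an average-reward theorem. They are exponential in $T$ for networks that combine rerouting with changing compatibility. The polynomials in Theorem~\ref{thm:alg} have high degree and are not practical estimates. Finally, Theorem~\ref{thm:onpolicy} applies to any smooth iterate of PPO in the relaxed network, but we have not shown that clipped updates preserve smoothness.

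\appendix

\section{Proof of Lemma~\ref{lem:exec}}\label{app:exec}

The second inequality follows from \eqref{eq:huber}. For the first, let $x$ and $x^\circ$ be the ledger and real stocks. The ledger has the law of the relaxed network, and $x-x^\circ$ is the sum of the footprints of the skipped actions. Relative to the ledger's payoff without the penalty, each skip loses at most $1$ in reward and adds at most $2$ to the holding cost of each period. It thus costs at most $3T$. Put $F_t=\|x^t_-\|_1$. Since $B/2=3T\kappa$, it suffices to show that there are at most $\kappa\sum_tF_t$ skips.

At each skip, choose a required stock $i$ with $x^\circ_i=0$. Call the skip \emph{fresh} if $x_i\le0$ just before it, and \emph{inherited} otherwise. Within a period the ledger stocks only decrease, and each fresh skip increases $\|x_-\|_1$ by at least $1$. So period $t$ has at most $F_t$ fresh skips.

Let $\Psi$ be $\|(x-x^\circ)_+\|_1$ plus the number of skipped services that are open in the ledger. Let $\Psi_t$ be its value at the start of period $t$, so that $\Psi_1=0$. Within a period, $\|(x-x^\circ)_+\|_1$ never increases, and each inherited skip reduces it by at least $1$. Hence period $t$ has at most $\Psi_t$ inherited skips, and $\Psi\le\Psi_t+F_t$ at its end.

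Arrivals and completions of applied services leave $\Psi$ unchanged. The completion of a skipped service removes one open service and adds at most $2$ to $\|(x-x^\circ)_+\|_1$. It adds at most $1$ when there is no rerouting. It also adds at most $1$ under fixed compatibility, because then every footprint is nonpositive in the pool coordinates. Thus
\[
\Psi_{t+1}\le\chi\,(\Psi_t+F_t),
\]
where $\chi=1$ in these two cases and $\chi=2$ in general. The number of skips is at most
\[
\sum_t(\Psi_t+F_t)\le\sum_{t'}F_{t'}\sum_{t=t'}^T\chi^{t-t'}\le\kappa\sum_tF_t . \qquad\square
\]

\section{Proof of Lemma~\ref{lem:cpi}}\label{app:cpi}

A superscript $\rho$ denotes quantities in the perturbed simulator, with states observed after any perturbation. Put $H(\pi)=\sum_m\E^\rho_\pi\,g^\rho_m(s_m)$.

We first bound $\Gamma$ by $H$. From any state that the simulator can reach, the perturbed and unperturbed continuations can be coupled to agree with probability at least $1-\rho N$. Hence $|Q^\rho_m-Q_m|\le2\rho N\bar V$ and $g_m\le g^\rho_m+4\rho N\bar V$ at such states.

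For each $y\in\Y$, consider the event that the first perturbation occurs just before step $m$ and equals $y$. These events are disjoint, and each has probability $(1-\rho)^{m-1}\rho/|\Y|\ge\rho/(2|\Y|)$. On such an event, the state is an unperturbed on-policy state plus $y$, whenever that sum is a valid state. Since $g^\rho_m\ge0$, bounding the maximum over $y$ by the sum gives
\begin{equation}\label{eq:GH}
N\,\Gamma(\pi)\le\frac{2N|\Y|}{\rho}H(\pi)+4\rho N^3\bar V=\frac{H(\pi)}{\zeta}+1 .
\end{equation}

It remains to show that $\E H(\pi)\le\zeta$. Fix an iteration $i$, and let $Q^\rho$ and $A^\rho$ refer to $\pi^i$. At every state,
\[
A^\rho_m(s,\hat\pi^i_m(s))\ge g^\rho_m(s)-2\max_a|\hat Q^i_m(s,a)-Q^\rho_m(s,a)| .
\]
By Assumption~\ref{ass} and Cauchy--Schwarz, the expected sum of these maxima along a run of $\pi^i$ is at most $N|\Ah|^{1/2}\eta$. Identity \eqref{eq:pdl} in the perturbed simulator gives
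\[
\Rt^\rho(\pi^{i+1})-\Rt^\rho(\pi^i)=\theta\sum_m\E^\rho_{\pi^{i+1}}A^\rho_m(s_m,\hat\pi^i_m(s_m)).
\]
The laws of $s_m$ under $\pi^i$ and $\pi^{i+1}$ are within $\theta N$ in total variation, and $|A^\rho_m|\le2\bar V$. The expected improvement in iteration $i$ is therefore at least
\[
\theta\big(\E H(\pi^i)-2N|\Ah|^{1/2}\eta\big)-4\theta^2N^2\bar V .
\]
The total improvement is at most $2\bar V$. Consequently,
\[
\frac1I\sum_i\E H(\pi^i)\le\frac{2\bar V}{\theta I}+4\theta N^2\bar V+2N|\Ah|^{1/2}\eta=\frac{6N\bar V}{\sqrt I}+\frac\zeta2\le\zeta .
\]
Together with \eqref{eq:GH}, this proves the lemma. \qed

\section{Proofs of Propositions~\ref{prop:mask} and \ref{prop:tight}}\label{app:examples}

All examples have $T=1$, no holding costs and no rerouting, so $B=6$. All servers start idle, and each action has its own service type.

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
(a) Take $K/4$ waiting items and a single service with reward $-1$. Then $R^*=0$. The uniform policy tosses $K$ fair coins and serves an item on each head until the buffer is empty. If $X$ is the number of heads, its payoff is $-K/4+(K/4-X)_+$. Hoeffding's inequality gives $\Prob(X<K/4)\le e^{-K/8}$, which proves the bound on the loss. The advantages $A_m(s_m,a_m)$ are martingale differences that sum to the centered payoff. Thus $K\varepsilon(\pi)^2$ equals the variance of the payoff, which is at most $(K/4)^2e^{-K/8}$.

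(b) Put $K/p$ servers in each pool and $K/p$ items in each buffer. Pool $i$ can serve buffer $i$ for reward $\frac12$. It can also give a \emph{shifted} service to buffer $i+1\pmod p$ for reward $\frac12+\omega$, where $0<\omega\le\frac12$. Then $R^*=K/2+K\omega$.

Consider the policies that never open a shifted service when at least $p-1$ are already open. Let $\pi$ be optimal among them from every state, as computed by backward induction. The restriction does not apply at states with at most $p-2$ open shifted services, so $\pi$ is greedy at those states.

A schedule that uses every server and every item exactly once has the same number of shifted services at each pool. Its total number of shifted services is thus a multiple of $p$. A feasible schedule with between $1$ and $p-1$ shifted services therefore has at most $K-1$ services. For $\omega=1/(2p)$ it earns less than $K/2$. Hence $\pi$ opens no shifted service and earns $K/2$. Every state within distance $p-2$ of its trajectory has at most $p-2$ open shifted services, as required.
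\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For the term $K/\tau$, repeat the preceding construction in the relaxed network, with $p=3$ and $\omega=1/\tau$. A schedule with one or two shifted services either has at most $K-1$ services or leaves some stock negative. Its payoff is at most
\[
K/2+2/\tau-\min\{1/2,\,3/\tau\}<K/2 .
\]
So $\pi$ chooses the feasible schedule with $K$ unshifted services. Each state $s_m+y$ has at most one open shifted service. Hence $\Gamma(\pi)=0$, while the loss is $K/\tau$.

For the term $\tau/48$, take one buffer with $K/2$ items and two pools with $K/2$ servers each. The pools earn $1$ and $3/4$ per service, so $R^*=K/2$. The relaxed payoff of the counts $(\nu_1,\nu_2)$ is
\[
\nu_1+\tfrac34\nu_2-6\varphi(K/2-\nu_1)-6\varphi(K/2-\nu_2)-6\varphi(K/2-\nu_1-\nu_2).
\]
This concave function has zero gradient at $\nu_1=K/2+\tau/24$ and $\nu_2=\tau/12$. These are integers with sum at most $K$. Let $\pi$ be an optimal policy of the relaxed network that produces this schedule, with the assignments of the second pool first, and is greedy everywhere. Then $\Gamma(\pi)=0$. When $\pi$ is executed, the second pool takes $\tau/12$ items and the first pool takes the rest. The loss is $\tau/48$.
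\end{proof}

\end{document}
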